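# Relaxed alternating projections for almost parallel sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the best approximation problem for two closed convex subsets $A,B$ of a Hilbert space whose distance $\delta\ge0$ is attained. We propose to translate $B$ along the current gap vector and to apply over-relaxed alternating projections to the translated pair. The cost is governed by a condition number $\kappa$, which compares the distance to the solution set with the distance one can move tangentially to $B$ before the error doubles. This number may depend on the accuracy, but it can stay bounded when the sets are tangent or meet at an arbitrarily small angle. Without knowing $\delta$ or $\kappa$, the method reduces the error in the gap to $\varepsilon$ times the initial distance to the solution set within $O(\kappa\log(1/\varepsilon))$ projections. In infinite dimension, for $\kappa\ge3$ and $\varepsilon\le\kappa^{-6}$, no deterministic method has a better worst-case order. We also show that finitely many further directions can be excluded from the definition of $\kappa$ at a polylogarithmic cost, if bounds on the problem parameters are known.

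**Key words:** alternating projection method, best approximation pair, over-relaxation, linear convergence, complexity

**AMS Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $A,B\subset\mathcal H$ be nonempty, closed and convex. We consider the problem

$$\text{minimize } d(x)=\|P_Bx-x\| \text{ over } x\in A. \tag{1}$$

Its optimal value $\delta$ is the distance between the sets. We suppose that its solution set $S=\operatorname{Fix}P_AP_B$ is nonempty. For $x\in A$ denote

$$\Delta(x)=d(x)-\delta,\qquad R(x)=\operatorname{dist}(x,S).$$

The function $d$ is convex and $1$-Lipschitz on $\mathcal H$, so $\Delta\le R$. Recall that the metric projection onto a closed convex set $C$ satisfies

$$\langle z-P_Cz,\;c-P_Cz\rangle\le0\quad\text{for all }c\in C. \tag{2}$$

For $x^*\in S$, the vector $v^*=P_Bx^*-x^*$ is the element of least norm in $B-A$. Hence it does not depend on $x^*$, and

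$$\|w-v^*\|^2\le\|w\|^2-\delta^2\quad\text{for all }w\in B-A. \tag{3}$$

The von Neumann method $x_{k+1}=P_AP_Bx_k$ converges weakly to a point of $S$ (see, e.g., [BB94]), but it can be very slow. Gurin, Polyak and Raik [GPR67] proposed to extrapolate its steps when $\delta=0$. Cegielski and Suchocka [CS08] extended this idea to disjoint sets, with step sizes that use an upper bound on $\delta$, and proved weak convergence.

The experiments in [CS08] show more than that theory explains. For two tangent discs, extrapolation reduces about $250\,000$ iterations to about ten. The gain is largest when the sets are almost parallel near the solution, and it disappears when $\delta$ is replaced by the current gap. This raises two questions. Which property of the pair determines how fast (1) can be solved by projections? Can this speed be reached without knowing $\delta$?

The usual theory rests on an error bound $R\le\chi\Delta$. If it holds and $\delta=0$, restarted accelerated methods need $O(\chi\log(1/\varepsilon))$ projections [BT09, RA20]. For over-relaxation and Chebyshev acceleration on subspaces and manifolds see [FG17, ZC26]. However, $\chi$ is large when the sets meet at a small angle and infinite for tangent discs. Linear convergence without such a bound is known for the circumcentered-reflection method on certain epigraphs tangent to a hyperplane [ABBIS21]. It is also known for gradient methods applied to gauges of smooth and strongly convex sets [LG23]. Long Polyak steps give nearly linear local convergence for smooth functions with fourth-order growth and known optimal value [DDJ24].

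We replace $\chi$ by a smaller quantity. For $x\in A\setminus S$, let $\rho(x)\in(0,\infty]$ be the largest number such that

$$d(x+h)\le d(x)+\Delta(x)\quad\text{whenever } h\perp P_Bx-x,\ \|h\|\le\rho(x). \tag{4}$$

For a starting point $x_0\in A$ and $\varepsilon\in[0,1)$, define

$$\kappa(\varepsilon)=\max\Big\{1,\ \sup\Big\{\frac{R(x)}{\rho(x)}:\ x\in A,\ \varepsilon R(x_0)<\Delta(x)\le\Delta(x_0)\Big\}\Big\}. \tag{5}$$

Since $\rho\ge\Delta$, we have $\kappa\le\chi$. The difference is that (4) ignores the direction normal to $B$. For two balls of equal radius, $\kappa\le1+\sqrt2$ whether they overlap, touch or are disjoint.

Our main results are Theorem 5 and Corollary 6. If $\kappa(\varepsilon)<\infty$ and $\varepsilon\le1/2$, a point $x\in A$ with $\Delta(x)\le\varepsilon R(x_0)$ is produced within $O(\kappa(\varepsilon)\log(1/\varepsilon))$ projections. The method stores a fixed number of vectors and needs neither $\delta$ nor $\kappa$. We assume no error bound, smoothness or finite dimension. Theorem 7 gives the matching lower bound for deterministic methods in infinite dimension, for $\kappa\ge3$ and $\varepsilon\le\kappa^{-6}$.

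The idea is to use inconsistency as a tool. Alternating projections make short steps because the gap is small, so we enlarge it by translating $B$. Translating a constraint is Powell's device in the method of multipliers [Pow69], and its effect here resembles smoothing [Nes05]. We control the translation by a test of trust-region type. Ratios of outer to inner radii of level sets also occur in [XF24]; in (4) the inner radius is taken only tangentially.

Unlike the methods of [CS08], ours relaxes each projection separately, and we do not claim Fejér monotonicity. The constants are not optimized and we report no numerical tests.

In Section 2 we study relaxed alternating projections for possibly disjoint sets. Section 3 describes one step of the new method. Sections 4 and 5 contain the upper and the lower bound. In Section 6 we treat sets with corners, and in Section 7 we give examples.

## 2. Alternating projections with relaxation parameters tending to 2

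Let $P_j=P_B$ for odd $j$ and $P_j=P_A$ for even $j$. For $y_0\in A$ put $z_1=y_0$ and

$$y_j=P_jz_j,\qquad z_{j+1}=z_j+\frac{2j}{j+1}\,(y_j-z_j),\qquad j\ge1. \tag{6}$$

For subspaces this is a Chebyshev iteration, and the link with variable over-relaxation is due to Golub and Varga [GV61]. We need an estimate for arbitrary convex sets, against an arbitrary point of $A$. Denote $\nu_n=3/(2n(n+1))$.

**Theorem 1.** (i) *For all $a\in A$ and $n\ge1$, even if $S=\emptyset$,*

$$\|y_{2n+1}-y_{2n}\|^2+\nu_n\|y_{2n+1}-P_Ba\|^2\le d(a)^2+\nu_n\|y_0-a\|^2. \tag{7}$$

(ii) *If $S\ne\emptyset$, then $d(y_{2n})^2-\delta^2\le\nu_nR(y_0)^2$, and $(y_{2n})$ converges weakly to a point of $S$.*

**Proof.** Put

$$\alpha_j=\frac{j-1}{j+1},\qquad u_j=(-1)^j(z_j-y_j),\qquad w_j=(-1)^j(y_{j+1}-y_j).$$

By (6), $u_{j+1}=\alpha_ju_j+w_j$ for $j\ge1$. Let $b=P_Ba$ and $v=b-a$. Define $\xi_j=y_j-a$ for even $j$ and $\xi_j=b-y_j$ for odd $j$, and

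$$\omega_j=w_j-v,\qquad \pi_j=u_j-\tfrac{j+1}3v,\qquad \beta_j=-\langle v,\xi_j\rangle .$$

Then

$$\pi_{j+1}-\alpha_j\pi_j=\omega_j=-\xi_j-\xi_{j+1}. \tag{8}$$

By (2), $\langle u_j,\xi_j\rangle\ge0$, that is, $\langle\pi_j,\xi_j\rangle\ge\frac{j+1}3\beta_j$. Also by (2), $\beta_j\ge0$ for odd $j$. Denote

$$\Gamma_j=\|\pi_{j+1}\|^2-\alpha_j^2\|\pi_j\|^2,\qquad N_j=\|\xi_j\|^2+\beta_j.$$

By (8), $\pi_{j+1}+\xi_{j+1}=\alpha_j\pi_j-\xi_j$. Taking squared norms gives

$$\Gamma_j+\|\xi_{j+1}\|^2-\|\xi_j\|^2\le-\tfrac23\big((j+2)\beta_{j+1}+(j-1)\beta_j\big).$$

Since $\beta_j+\beta_{j+1}=\langle v,\omega_j\rangle$, this means

$$\Gamma_j+N_{j+1}-N_j\le-\tfrac{2j+1}3\langle v,\omega_j\rangle . \tag{9}$$

Let $j\ge2$. The points $y_{j-1}$ and $y_{j+1}$ are projections onto the same set, so (2) gives

$$\langle u_{j+1},w_j-w_{j-1}\rangle\le0\le\langle u_{j-1},w_j-w_{j-1}\rangle .$$

Hence $u_{j+1}-\alpha_{j-1}u_{j-1}$ has a nonpositive scalar product with $\omega_j-\omega_{j-1}$. Furthermore,

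$$u_{j+1}-\alpha_{j-1}u_{j-1}=\omega_j+\omega_{j-1}+\tfrac43v-\tfrac2{j+1}\pi_j .$$

Put $q_j=\|\omega_j\|^2+\frac43\langle v,\omega_j\rangle$. Multiplying the scalar product by $j^2-1$, we obtain

$$(j^2-1)q_j-2(j-1)\langle\pi_j,\omega_j\rangle\le E_j:=(j^2-1)q_{j-1}-2(j-1)\langle\pi_j,\omega_{j-1}\rangle .$$

This holds for $j=1$ too, with both sides zero. By (8), $(j-1)\pi_j=(j+1)(\pi_{j+1}-\omega_j)$. So $E_{j+1}$ exceeds the left-hand side by

$$\tfrac43(2j+1)\langle v,\omega_j\rangle+2\langle\pi_{j+1},\omega_j\rangle-\|\omega_j\|^2=\tfrac43(2j+1)\langle v,\omega_j\rangle+\Gamma_j .$$

Together with (9), this gives $E_{j+1}-E_j\le-3\Gamma_j-4(N_{j+1}-N_j)$. Therefore

$$W_j=E_j+3\|\pi_j\|^2+4N_j$$

is nonincreasing for $j\ge2$, and $W_2\le4N_1$ because $\alpha_1=0$. By (2) and the nonexpansivity of $P_B$,

$$N_1=\langle y_1-a,y_1-b\rangle\le\langle y_0-a,y_1-b\rangle\le\|y_0-a\|^2 .$$

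On the other hand, $q_{j-1}=\frac23(\|w_{j-1}\|^2-\|v\|^2)+\frac13\|\omega_{j-1}\|^2$. Consequently,

$$W_j\ge\tfrac23(j^2-1)\big(\|w_{j-1}\|^2-\|v\|^2\big)+\tfrac13\|(j-1)\omega_{j-1}-3\pi_j\|^2+4N_j .$$

Taking $j=2n+1$ and using $\beta_j\ge0$, we obtain (7).

The estimate in (ii) is (7) with $a=P_Sy_0$. It also follows from (7) that $(y_{2n})$ is bounded, and its weak cluster points lie in $S$ by the weak lower semicontinuity of $d$. To prove uniqueness we compare two energies, as in [JR25]. For $a\in S$ we have $v=v^*$, so only $N_j$ depends on $a$. Moreover, $W_j\ge0$ for odd $j\ge3$, so $(W_j)$ converges. Subtracting the energies for $a,a'\in S$ shows that $\langle y_{2n},a-a'\rangle$ converges. If $a,a'$ are weak cluster points, this gives $\|a-a'\|^2=0$. ■

## 3. Relaxed alternating projections for a magnified gap

In this section $x\in A\setminus S$. We write $d,\Delta,R$ for their values at $x$, and $w=P_Bx-x$.

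**Lemma 2.** *If $B$ is a union of closed balls of radius $r\ge0$ (no restriction for $r=0$), then $\rho(x)^2\ge2(d+r)\Delta+\Delta^2$.*

**Proof.** A ball of radius $r$ in $B$ that contains $P_Bx$ has centre $x+(d+r)w/d$. Hence $d(x+h)\le\sqrt{(d+r)^2+\|h\|^2}-r$ for $h\perp w$. ■

Let $n\ge3$ be an integer and let $\sigma\ge1$. Define

$$B'=B+(\sigma-1)w,\qquad s=\sigma d .$$

Then $P_{B'}x=x+\sigma w$, so the gap at $x$ is magnified from $d$ to $s$. A projection onto $B'$ costs one projection onto $B$.

Apply (6) to $A$ and $B'$ with $y_0=x$, and put

$$a=y_{2n}\in A,\qquad b=y_{2n+1}-(\sigma-1)w\in B,\qquad e=b-a-w .$$

Define

$$g=-\frac{\langle e,w\rangle}d,\qquad \gamma=2g-\frac{\|e\|^2}s,\qquad \eta=\min\Big\{\frac\gamma2,\,d\Big\},\qquad x^+=x+\frac\eta{2g}(a-x). \tag{10}$$

Since $y_{2n+1}-y_{2n}=\sigma w+e$, we have

$$s\gamma=s^2-\|y_{2n+1}-y_{2n}\|^2. \tag{11}$$

Thus $\eta$ is a decrease predicted by the translated problem. We call the step *successful* if

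$$d(x^+)\le d-\eta/4 .$$

In the analysis we use the number $X=R^2/(n^2s\Delta)$.

**Lemma 3.** *We have $0<\eta\le g$, so that $x^+\in A$. Moreover,*

$$\eta\ge\frac{\Delta}{\max\{4,12X\}},\qquad \|x^+-x\|\le n\sqrt{s\eta}.$$

**Proof.** Let $\tau=\min\{1,1/(3X)\}$ and $z=x+\tau(P_Sx-x)$. By convexity,

$$\operatorname{dist}(z,B')\le d(z)+s-d\le s-\tau\Delta .$$

Apply (7) to the pair $A,B'$ and the point $z$. Using (11), $\tau\Delta\le s$ and $\nu_n\le3/(2n^2)$, we get

$$s\gamma\ge\tau s\Delta-\nu_n\tau^2R^2\ge\tau s\Delta/2 .$$

Since $d\ge\Delta$, it follows that $\eta\ge\tau\Delta/4$. Clearly $\eta\le\gamma/2\le g$.

Applied to the point $x$, inequality (7) gives $\|b-P_Bx\|^2\le s\gamma/\nu_n\le2sg/\nu_n$. Also $\|e\|^2\le2sg$, because $\gamma>0$. Since $a-x=(b-P_Bx)-e$ and $\eta^2/g\le\eta$,

$$\|x^+-x\|\le\tfrac12\sqrt{2s\eta}\,\big(\nu_n^{-1/2}+1\big)\le n\sqrt{s\eta},$$

where the last inequality uses $n\ge3$. ■

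**Lemma 4.** *The step is successful in each of the following cases:*

(i) $\sigma=1$;

(ii) $n\ge10R/\rho(x)$ *and* $X\ge1/3$.

**Proof.** Write $e=-gw/d+h$ with $h\perp w$. Then $\|h\|^2\le2sg$. For $\eta'\in(0,\eta]$ put $\theta=\eta'/g$ and $x'=x+\frac\theta2(a-x)\in A$.

The point $x'$ is the midpoint of $x-\theta h$ and $x+\theta(a-x)+\theta h$. The latter point is at distance $d-\eta'$ from $P_Bx+\theta(b-P_Bx)\in B$. Therefore,

$$d(x')\le\tfrac12(d-\eta')+\tfrac12d(x-\theta h),\qquad \|\theta h\|^2\le2s\theta\eta'\le 2s\eta'. \tag{12}$$

(i) Here $s=d$ and $\gamma\le d$ by (11), so $\eta=\gamma/2$. Take $\eta'=\eta$, so that $x'=x^+$. We have

$$d(x-\theta h)\le\sqrt{d^2+\|\theta h\|^2}\le d+\theta\eta ,$$

and (12) gives $d(x^+)\le d-(1-\theta)\eta/2$. On the other hand, $d(a)\le\sqrt{d^2-d\gamma}\le d-\eta$, so by convexity $d(x^+)\le d-\theta\eta/2$. One of the numbers $\theta$ and $1-\theta$ is at least $1/2$.

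(ii) Put $\rho=10R/n\le\rho(x)$, so that $\rho^2=100Xs\Delta$. Take $\eta'=\min\{\eta,5\Delta\}$. By Lemma 3, $\eta'\ge\Delta/(12X)$. Since $\|\theta h\|^2\le10s\Delta\le\rho^2$, condition (4) and convexity give

$$d(x-\theta h)-d\le\frac{\Delta\|\theta h\|}\rho\le\sqrt{\frac{\eta'\Delta}{50X}}\le\frac{\eta'}2 .$$

By (12), $d(x')\le d-\eta'/4$. As $d(x')\ge\delta$, this forces $\eta'\le4\Delta$. Hence $\eta'=\eta$ and $x'=x^+$. ■

## 4. Convergence of the MG-method

The *magnified gap method* (MG-method) with parameter $n\ge3$ starts from $x_0\in A$ and $\sigma_0=1$. If $P_AP_Bx_k=x_k$, it stops, and we put $x_l=x_k$ for $l>k$. Otherwise it computes (10) with $x=x_k$ and $\sigma=\sigma_k$, and sets

$$(x_{k+1},\sigma_{k+1})=\begin{cases}(x^+,\ 4\sigma_k)&\text{if the step is successful},\\ (x_k,\ \sigma_k/4)&\text{otherwise}.\end{cases} \tag{13}$$

By Lemma 4(i), $\sigma_k\ge1$ for all $k$. One iteration needs at most $2n+3$ projections.

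**Theorem 5.** *Let $\varepsilon\in[0,1)$ and $n\ge10\kappa(\varepsilon)$. Then*

$$\Delta(x_k)\le\max\{\varepsilon,\ e^{-k/1728}\}\,R(x_0)\qquad\text{for all }k .$$

*In particular, $\Delta(x_k)$ converges to zero linearly if $n\ge10\kappa(0)$.*

**Proof.** Denote by $d_k,\Delta_k,R_k,X_k$ the values at the $k$-th iteration. The sequence $(\Delta_k)$ is nonincreasing. Suppose that $\Delta_k>\varepsilon R_0$. Then $n\ge10R_l/\rho(x_l)$ for all $l\le k$. Define

$$Y_l=\max\{X_l,9\},\qquad \Psi_l=d_l\Delta_lY_l=\max\Big\{\frac{R_l^2}{n^2\sigma_l},\ 9d_l\Delta_l\Big\}.$$

If step $l<k$ is not successful, then $X_l<1/3$ by Lemma 4(ii). So $X_{l+1}=4X_l<9$ and $\Psi_{l+1}=\Psi_l$.

If it is successful, then $\eta\le4\Delta_l$, and Lemma 3 gives

$$R_{l+1}\le R_l+2n\sqrt{\sigma_ld_l\Delta_l}=n\sqrt{\sigma_ld_l\Delta_l}\,\big(\sqrt{X_l}+2\big).$$

Since $\sqrt{X_l}+2\le\frac53\sqrt{Y_l}$ and $\sigma_{l+1}=4\sigma_l$, we get

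$$\frac{R_{l+1}^2}{n^2\sigma_{l+1}}\le\frac{25}{36}\Psi_l .$$

Lemma 3 also gives $\Delta_{l+1}\le(1-1/(48Y_l))\Delta_l$. As $Y_l\ge9$,

$$9d_{l+1}\Delta_{l+1}\le\frac9{Y_l}\Big(1-\frac1{48Y_l}\Big)\Psi_l\le\Big(1-\frac1{432}\Big)\Psi_l .$$

Thus each successful step multiplies $\Psi$ by at most $e^{-1/432}$.

Since $\sigma_k\ge1$, at least half of the first $k$ steps are successful. Therefore,

$$d_k\Delta_k\le\max\{R_0^2,\ d_0\Delta_0\}\,e^{-k/864}.$$

Finally, $d_k\ge\Delta_k$, $d_k/d_0\ge\Delta_k/\Delta_0$ and $\Delta_0\le R_0$. Whichever term attains the maximum, we obtain $\Delta_k^2\le R_0^2e^{-k/864}$. ■

**Corollary 6.** *Let $\varepsilon\in(0,1/2]$ and $J=\lceil1728\ln(1/\varepsilon)\rceil$. For $n=16,32,64,\dots$ in turn, perform $J$ iterations of the MG-method from $x_0$, and keep the point with the smallest value of $d$. If $\kappa(\varepsilon)<\infty$, this point satisfies $\Delta(x)\le\varepsilon R(x_0)$ after at most $120\,\kappa(\varepsilon)J$ projections.*

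**Proof.** The first $n\ge10\kappa(\varepsilon)$ in the sequence satisfies $n\le20\kappa(\varepsilon)$. The runs up to and including this one need at most $6nJ$ projections. Apply Theorem 5. ■

The only inputs in Corollary 6 are $x_0$ and $\varepsilon$. The procedure does not certify that the accuracy has been reached.

## 5. Optimality of the MG-method

We adapt the classical chain construction of first-order complexity theory [NY83]; for proximal oracles see [WS16]. A method may project any point it chooses onto either set, and it may know $\delta$ and a bound on $\kappa$.

**Theorem 7.** *Let $K\ge3$, $\delta\in[0,1]$ and $\mathcal H=\ell^2\times\mathbb R$. For every deterministic method that makes $k$ projections, there are sets $A\ni x_0=0$ and $B$ at distance $\delta$, with $R(x_0)=1$ and $\kappa(0)\le K$, on which its output $x$, if it lies in $A$, satisfies*

$$\Delta(x)\ge\frac{e^{-(8k+4)/K}}{3K^2}.$$

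*Consequently, for $\varepsilon\le K^{-6}$, accuracy $\varepsilon$ requires $k\ge\frac K{16}\ln\frac1\varepsilon-\frac12$.*

**Proof.** Let $q=1-\sqrt2/K$, so that $q\ge e^{-2/K}$. Put $c=\sqrt{1-q^2}$ and $y^*=c(1,q,q^2,\dots)$. Consider the affine subspaces

$$M_1=\{y:\ y_{2i}=qy_{2i-1},\ i\ge1\},\qquad M_2=\{y:\ y_1=c,\ y_{2i+1}=qy_{2i},\ i\ge1\}.$$

They meet only at $y^*$. Let $U$ be the right shift and let $t(y)=\operatorname{dist}(y,M_2)$. For $y\in M_1$,

$$t(y)\ge\frac{\|(I-qU)(y-y^*)\|}{\sqrt2}\ge\frac{\|y-y^*\|}K .$$

Let $A=M_1\times\{0\}$, and let $B$ be the closed $r$-neighbourhood of $M_2\times\{1\}$, where $r=1-\delta$. Then $S=\{(y^*,0)\}$ and $R(0)=1$. For $x=(y,0)\in A\setminus S$,

$$\Delta(x)=\sqrt{1+t(y)^2}-1,\qquad d(x)+r=1+\Delta(x).$$

By Lemma 2, $\rho(x)^2\ge2\Delta+\Delta^2=t(y)^2$. Hence $\kappa(0)\le K$.

Let $F_j\subset\ell^2$ be spanned by the first $j$ coordinate vectors. Both $P_{M_1}$ and $P_{M_2}$ map $F_j$ into $F_{j+1}$. So $P_A$ and $P_B$ map $F_j\times\mathbb R$ into $F_{j+1}\times\mathbb R$.

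We now rotate the pair by an orthogonal operator $O$ of $\ell^2$, chosen inductively. Suppose that the first $i$ queries and their answers lie in $OF_{2i}\times\mathbb R$. Changing $O$ on $F_{2i}^\perp$ does not affect these answers. We may therefore arrange that the next query lies in $OF_{2i+1}\times\mathbb R$, and then its answer lies in $OF_{2i+2}\times\mathbb R$.

In the same way the output can be placed in $OF_{2k+1}\times\mathbb R$. Its distance to the solution is then at least $q^{2k+1}$, so $t\ge q^{2k+1}/K$. It remains to use $\sqrt{1+\tau^2}-1\ge\tau^2/3$ for $\tau\in[0,1]$. ■

Taking $\delta=1$ and $K=k\ge3$ shows also that the order $1/n^2$ in Theorem 1(ii) is optimal for deterministic methods.

## 6. The case where $B$ has corners

If $B$ has a sharp corner near the solution, (4) may give no more than $\rho\approx\Delta$. We now exclude $m$ unknown directions instead of one. The resulting method stores more vectors and solves finite-dimensional auxiliary problems. We count only projections.

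**Theorem 8.** *Let $m,K\ge1$, $D>0$ and $\varepsilon\in(0,1/2]$. Suppose that every $x\in A$ with $\varepsilon D<\Delta(x)\le\Delta(x_0)$ satisfies $R(x)\le D$ and admits a subspace $V_x$ of dimension at most $m$ such that*

$$d(x+h)\le d(x)+\Delta(x)\quad\text{whenever } h\perp V_x,\ \|h\|\le R(x)/K. \tag{14}$$

*Then a deterministic method that knows $m,K,D,\varepsilon$, but neither $\delta$ nor the subspaces $V_x$, finds $x\in A$ with $\Delta(x)\le\varepsilon D$ within $O(Km^2\log^8(1/\varepsilon))$ projections.*

**Proof.** Let $L=\log_2(1/\varepsilon)$ and $n=\lceil700K\rceil$. Fix $x$ as in the hypothesis and write $d,\Delta,R,w$ as in Section 3. Suppose first that we know numbers

$$\eta\in(\Delta/2,\Delta],\qquad \mu\in\big(R/(272K),\ R/(136K)\big].$$

Then $\nu_nR^2\le\mu^2/4$. We show how to decrease $d$ by $\eta/16$ with $O(Km^2L^5)$ projections.

If $\mu^2\le2d\Delta$, then (6) started at $x$ gives $d(y_{2n})^2\le\delta^2+d\Delta/2$, so $d(y_{2n})\le d-\Delta/4$. We always try this first, and now suppose that $\mu^2>2d\Delta$. By (3), $\|v^*-w\|\le\mu$. Call a pair $(a,b)\in A\times B$ *admissible* if $\|b-a-w\|\le2\mu$. Admissible pairs form a convex set.

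*Step 1. For any unit vector $v$, $O(n)$ projections give an admissible pair with $\langle v,b-a\rangle\le d-\eta/2$.*

If $\langle v,w\rangle\le d-\eta/2$, take $(x,P_Bx)$. Otherwise let $s=4\mu^2/\eta$ and apply (6) to $A$ and $B+sv-w$, starting at $x$. Translating back gives a pair $(a,b)\in A\times B$. Put $e=b-a-w$. Inequality (7) at the point $P_Sx$ yields

$$\|sv+e\|^2\le\|sv+v^*-w\|^2+\mu^2/4 .$$

Since $\langle v,v^*\rangle\le\delta\le d-\eta$, it follows that

$$\langle v,w+e\rangle+\frac{\eta\|e\|^2}{8\mu^2}\le d-\frac{3\eta}4 .$$

If $\|e\|\le2\mu$, take $(a,b)$. If not, take the convex combination of $(a,b)$ and $(x,P_Bx)$ with weight $2\mu/\|e\|$ on the former. This pair works because $\langle v,e\rangle\le-\eta\|e\|^2/(8\mu^2)$ and $\langle v,w\rangle\le d$.

*Step 2. For a subspace $V$ of finite dimension $J$, $O(JL)$ uses of Step 1 give an admissible pair $(\bar a,\bar b)$ with $\|P_V\bar w\|\le d-\eta/4$, where $\bar w=\bar b-\bar a$.*

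Let $w_1,\dots,w_i$ be the vectors $b-a$ found so far, and put

$$Q=\{y\in V:\ \|y\|\le1,\ \langle y,w_l\rangle\ge d-\eta/2\text{ for all }l\le i\}.$$

Apply Step 1 to the direction of the centroid of $Q$, or to any unit vector of $V$ if the centroid is zero. The new inequality does not hold strictly at the centroid. By Grünbaum's theorem [Gru60], it removes at least the fraction $1/\mathrm e$ of the volume of $Q$.

As long as no convex combination of the $w_l$ has the required property, some unit vector $\bar v\in V$ satisfies $\langle\bar v,w_l\rangle>d-\eta/4$ for all $l$. Then $Q$ contains the ball with centre $(1-\tau)\bar v$ and radius $\tau=\eta/(8(d+2\mu))$. Since $d\le\mu^2/(2\eta)$ and $\mu/\eta\le1/\varepsilon$, we have $\log(1/\tau)=O(L)$. Comparing volumes proves the claim.

*Step 3. Enlarging $V$.*

Start with $V=\operatorname{span}\{w\}$. Perform Step 2 and put $x'=(x+\bar a)/2$. If $d(x')\le d-\eta/16$, we are done. Otherwise add $u=(P_Bx'-x')/d(x')$ to $V$ and repeat.

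Let $r=\operatorname{dist}(u,V)$ before the addition. Since $w\in V$ and the pair is admissible,

$$\langle u,\bar w\rangle\le d-\eta/4+2\mu r .$$

By (2), $\langle u,b-x'\rangle>d-\eta/16$ for all $b\in B$. Taking $b=(P_Bx+\bar b)/2$ gives $r>\eta/(16\mu)$. Taking $b=(P_B(x+h)+\bar b)/2$, with $h$ as in (14), gives

$$-\langle u,h\rangle\le\Delta+2\mu r\le34\mu r .$$

Hence $\operatorname{dist}(u,V_x)\le34\mu Kr/R\le r/4$.

We count the added vectors by a determinant argument, familiar from the analysis of greedy bases [DPW13]. Divide them into $O(L)$ classes according to $r\in(r_0,2r_0]$, where $r_0\le1/2$ is a power of $2$. Suppose that one class has $J\ge2m$ vectors. Their Gram matrix has determinant at least $r_0^{2J}$ and trace $J$. It is the sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $Jr_0^2/4$. By Weyl's inequality, its $J-m$ smallest eigenvalues have sum at most $Jr_0^2/4$. The inequality of arithmetic and geometric means gives

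$$r_0^{2J}\le(J/m)^m\,(r_0^2/2)^{J-m}.$$

So $J=O(m\log(1/r_0))=O(mL)$. Thus $O(mL^2)$ vectors are added in all, and the total cost is $O(Km^2L^5)$.

Finally, $\varepsilon D<\Delta\le R\le D$, so suitable $\eta$ and $\mu$ occur among $O(L^2)$ pairs of powers of $2$. Try each pair with the above budget, abandoning a trial if an operation is undefined, and keep the best point of $A$ found. This multiplies $\Delta$ by at most $31/32$. After $O(L)$ repetitions, $\Delta\le\varepsilon D$. ■

## 7. Examples

Call a set *$r'$-strongly convex* if, with any two points $x,z$, it contains the ball of radius $\|x-z\|^2/(8r')$ about their midpoint. A ball of radius $r'$ has this property.

**Proposition 9.** *If $B$ is a union of closed balls of radius $r>0$, and $A$ or $B$ is $r'$-strongly convex, then $\kappa(0)\le1+\sqrt{2r'/r}$.*

**Proof.** Let $x\in A\setminus S$, $x^*=P_Sx$ and $y=(x+x^*)/2$. By Lemma 2, $\rho^2\ge2r\Delta$ and $\rho^2\ge d^2-\delta^2\ge\Delta^2$. So it suffices to show that $R\le2\sqrt{r'\Delta}+\rho$.

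Let $B$ be strongly convex. We have $y\notin B$, since otherwise $y$ would be a point of $S$ nearer to $x$ than $x^*$. The midpoint of $P_Bx$ and $P_Bx^*$ is within $\delta+\Delta/2$ of $y$. Hence

$$\delta\le d(y)\le\delta+\frac\Delta2-\frac{\|P_Bx-P_Bx^*\|^2}{8r'} .$$

By (3), $R\le\|P_Bx-P_Bx^*\|+\sqrt{d^2-\delta^2}\le2\sqrt{r'\Delta}+\rho$.

Let $A$ be strongly convex, and put $t=R^2/(8r')$. If $d(y)>t$, then $\delta\le d(y)-t\le\delta+\Delta/2-t$, so $R^2\le4r'\Delta$. Otherwise $P_By\in A\cap B$. Then $\delta=0$ and $R\le R/2+\Delta/2$, so $R\le\rho$. ■

For both test problems of [CS08], two unit balls and a hyperplane with a unit ball, we get $\kappa(0)\le1+\sqrt2$. Hence the MG-method with $n=25$ converges linearly, at one rate for all positions of the sets and all dimensions, without using $\delta$. For smooth and strongly convex sets, compare the rates obtained through gauges in [LG23]. The next two examples do not need a Lipschitz normal field.

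**Example 10 (small angles).** Suppose that the unit vectors $(P_Bx-x)/d(x)$, $x\notin B$, differ by at most $\theta$. This holds for the epigraph of any convex function with Lipschitz constant $\theta/2$. The gradient inequality gives $d(x+h)\le d(x)+\theta\|h\|$ for $h\perp P_Bx-x$, so $\rho\ge\Delta/\theta$. Under an error bound $R\le\chi\Delta$ we obtain $\kappa\le\max\{1,\theta\chi\}$. The cost $\chi\log(1/\varepsilon)$ of restarted acceleration is thus replaced by $\max\{1,\theta\chi\}\log(1/\varepsilon)$.

**Example 11 (Hölder contact).** Suppose that, for $x\in A\setminus S$ with $\Delta(x)\le\Delta(x_0)$,

$$R(x)\le C\Delta(x)^{1/q},\qquad d(x+h)\le d(x)+C\|h\|^p\quad\text{for } h\perp P_Bx-x,$$

where $1\le p\le2$ and $q\ge p$. Then $\kappa(\varepsilon)=O(\varepsilon^{-(q-p)/(pq)})$, and Corollary 6 gives

$$O\big(\varepsilon^{-(q-p)/(pq)}\log(1/\varepsilon)\big)$$

projections. For $1<p<2$ and $q>p$, this exponent is smaller than both exponents that follow from restarted gradient methods [RA20]. These are $1-1/q$ for the function $d^2$ when $\delta=0$, and $2(q-p)/(q(3p-2))$ for a Hölder smooth objective.

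**Example 12 (several sets).** Let $A$ be the diagonal of $\mathcal H^m$ and $B=B_1\times\dots\times B_m$, where each $B_i$ is a union of closed balls of radius $r>0$. Then (1) is the least squares problem for $B_1,\dots,B_m$. Let $c_i$ be the centre of such a ball containing $P_{B_i}x_i$, and let $V_x$ be the product of the spaces $\mathbb R(c_i-x_i)$. As in Lemma 2, $d(x+h)\le d(x)+\|h\|^2/(2r)$ for $h\perp V_x$. If $R\le C\sqrt\Delta$ on the initial level set, then Theorem 8 applies with $K=\max\{1,C/\sqrt{2r}\}$ and $D=C\sqrt{\Delta(x_0)}$. Its bound is polylogarithmic in $1/\varepsilon$ and independent of the dimension of $\mathcal H$.

## References

[ABBIS21] R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos, The circumcentered-reflection method achieves better rates than alternating projections, *Comput. Optim. Appl.* 79 (2021), 507–530.

[BB94] H. H. Bauschke, J. M. Borwein, Dykstra's alternating projection algorithm for two sets, *J. Approx. Theory* 79 (1994), 418–443.

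[BT09] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[CS08] A. Cegielski, A. Suchocka, Relaxed alternating projection methods, *SIAM J. Optim.* 19 (2008), 1093–1106.

[DDJ24] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

[DPW13] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.* 37 (2013), 455–466.

[FG17] M. Fält, P. Giselsson, Optimal convergence rates for generalized alternating projections, *Proc. 56th IEEE Conference on Decision and Control*, 2017.

[GV61] G. H. Golub, R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* 3 (1961), 147–168.

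[Gru60] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960), 1257–1261.

[GPR67] L. G. Gurin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.* 7(6) (1967), 1–24.

[JR25] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

[LG23] N. Liu, B. Grimmer, Gauges and accelerated optimization over smooth and/or strongly convex sets, arXiv:2303.05037.

[NY83] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Nes05] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005), 127–152.

[Pow69] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in: *Optimization* (R. Fletcher, ed.), Academic Press, 1969, 283–298.

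[RA20] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.* 30 (2020), 262–289.

[WS16] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.* 29, 2016.

[XF24] Z. Xiong, R. M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, arXiv:2406.01942.

[ZC26] D. Zheng, S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150.
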